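# Rank Constraints on the Difference Between Structural Equation Models When Edges Appear and Disappear

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct methods for comparing two linear structural equation models (SEMs) work with the difference of their precision matrices over subsets of variables. Marginalization can destroy the sparsity of this matrix, but it never increases its rank. We determine this rank from the two graphs. Edges may be added, deleted, reversed or reweighted, any noise variances may be shared, and any variables may be hidden. For generic parameters, the rank is the least cost of a separator whose labels take *five* values. The same formula gives the rank of every block with nested row and column sets, and of every block when no variable is hidden or no variance is shared. Outside these cases, separation can fail. When edges appear and disappear, a block can have rank twice the matching number of a non-bipartite graph, while separators see only the fractional matching number.

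## 1 Introduction and Related Work

When a regulatory network is perturbed, interactions can be lost, gained or rewired. The difference DAG records these changes. Ghoshal, Bello and Honorio [5] proposed to learn it from the matrices $\Delta_\Omega^S$, the differences of the two precision matrices over subsets $S$ of variables. Their guarantees depend on how sparse these matrices are.

This sparsity is fragile. Suppose that only the edge $j\to i$ changes, and that the other $p-2$ variables are children of $i$ alone. Then $\Delta_\Omega$ has three non-zero entries. Once $i$ and $j$ are marginalized out, all $(p-2)^2$ entries are non-zero, yet the matrix has rank one. We therefore ask: *which property of the two graphs does the rank of $\Delta_\Omega^S$ measure?*

For a single SEM, the ranks of covariance submatrices are given by the trek separation theorem of Sullivant, Talaska and Draisma [11]. That theorem does not determine the rank of a difference, because the two models share parameters and their contributions cancel. For two SEMs, Wang et al. [14] test equalities of individual regression coefficients and residual variances. Bystrova and Devijver [1] give a graphical condition, diff-separation, for the equality of one regression coefficient. Low-rank precision differences are used by Na et al. [9] for latent differential networks, and by Squires et al. [10] for single-node interventions. These works do not give a graphical rank formula for general changes.

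The closest algebraic result is the min–max theorem of Iwata and Murota [7] for matrices whose $2\times2$ blocks carry independent indeterminates. In a SEM, each edge weight occurs on both sides of a trek, so this independence fails. The main work here is to decide when that matters.

**Our contributions.**

1. We define a five-valued separator and prove that its least cost is the generic rank of $\Delta_\Omega^S$, for every pair of DAGs, every pattern of shared parameters and every $S$. The cost can be computed in polynomial time.
2. We extend the formula to all nested blocks, and to all blocks when no variable is hidden or no variance is shared.
3. We show that the formula can fail when all three conditions fail. The cause is a parity constraint, which has no counterpart in trek separation.

## 2 Notation and Problem Statement

For $\kappa\in\{1,2\}$, let $(B^{(\kappa)},D^{(\kappa)})$ be a SEM on $[p]$. Thus $X=B^{(\kappa)}X+\varepsilon$, the entry $B^{(\kappa)}_{ij}$ is the weight of $j\to i$, and $D^{(\kappa)}$ is the diagonal matrix of positive noise variances. The covariance is
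$$\Sigma^{(\kappa)}=(I-B^{(\kappa)})^{-1}D^{(\kappa)}(I-B^{(\kappa)})^{-\top}.$$
Write $M[A,A']$ for the submatrix with rows $A$ and columns $A'$, and put
$$\Delta_\Sigma=\Sigma^{(1)}-\Sigma^{(2)},\qquad \Delta_\Omega^S=\Sigma^{(1)}[S,S]^{-1}-\Sigma^{(2)}[S,S]^{-1},\qquad \Delta_\Omega=\Delta_\Omega^{[p]}.$$
Variables outside $S$ are *hidden*.

A *change pattern* consists of edge sets $E_0,E_1,E_2$ and a vertex set $V_0$. The set $E_0$ is disjoint from $E_1\cup E_2$, and $E_0\cup E_\kappa$ is the DAG of SEM $\kappa$. The parameters are as follows.

- Each edge of $E_0$ has one weight, and each vertex of $V_0$ has one variance. Both SEMs use these parameters, which have *type* $0$.
- For $\kappa=1,2$, each edge of $E_\kappa$ has a weight, and each vertex outside $V_0$ has a variance, used by SEM $\kappa$ only. These parameters have *type* $\kappa$.

Deleted edges form $E_1\setminus E_2$, added edges form $E_2\setminus E_1$, and reweighted edges form $E_1\cap E_2$. We do not require a common topological order. *Generic* means outside a proper algebraic subset of the parameters.

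**Problem 1.** Given a change pattern and $A,A'\subseteq S$, find the generic rank of $\Delta_\Omega^S[A,A']$, and in particular that of $\Delta_\Omega^S$.

## 3 Results

We begin with an elementary reason to study the rank. When hidden variables are allowed, it determines the size of the smallest possible difference DAG up to a factor of two.

**Proposition 1.** *Let $P,Q$ be positive definite matrices indexed by $S$, and let $P^{-1}-Q^{-1}$ have $n_+$ positive and $n_-$ negative eigenvalues. Consider pairs of SEMs on supersets of $S$ with a common order, with $D^{(1)}=D^{(2)}$, and with marginal covariances $P$ and $Q$. The least number of edges in their difference DAG is $\max(n_+,n_-)$.*

To define separators, we double the vertex set as in [11]. The *trek graph* has nodes $i^\uparrow,i^\downarrow$ for $i\in[p]$. Each weight parameter of an edge $j\to i$ gives two arcs, $i^\uparrow\to j^\uparrow$ and $j^\downarrow\to i^\downarrow$. Each variance parameter of $i$ gives one arc $i^\uparrow\to i^\downarrow$. An arc $e$ inherits the value $\theta_e$ and the type $\tau(e)$ of its parameter.

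Feed a vector $w$ into the up nodes and propagate it along the arcs, once with each SEM's parameters. Every node receives a pair of numbers, and at $i^\downarrow$ this pair is $((\Sigma^{(1)}w)_i,(\Sigma^{(2)}w)_i)$. We describe such pairs by five subspaces of $\mathbb R^2$:

| Label | Meaning |
|---|---|
| $0$ | no signal |
| $\ell_0=\mathbb R(1,1)$ | the same signal in both SEMs |
| $\ell_1=\mathbb R(1,0)$ | signal in SEM 1 only |
| $\ell_2=\mathbb R(0,1)$ | signal in SEM 2 only |
| $\mathbb R^2$ | no restriction |

Let $P_0$ be the identity on $\mathbb R^2$, and let $P_1,P_2$ be the coordinate projections onto $\ell_1,\ell_2$.

**Definition 1.** A *separator* assigns labels $\mathrm{Out}_u\subseteq\mathrm{In}_u$ to each node $u$, such that $P_{\tau(e)}\mathrm{Out}_u\subseteq \mathrm{In}_v$ for each arc $e:u\to v$. Its *cost* is
$$\sum_u(\dim \mathrm{In}_u-\dim \mathrm{Out}_u).$$

Let $\mathrm{sep}(A,A')$ be the least cost subject to $\ell_0\subseteq\mathrm{In}_{i^\uparrow}$ for $i\in A'$ and $\mathrm{Out}_{i^\downarrow}\subseteq\ell_0$ for $i\in A$.

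For $A,A'\subseteq S$, impose in addition $\mathrm{In}_{i^\uparrow}=\mathbb R^2$ for $i\in S\setminus A'$ and $\mathrm{Out}_{i^\downarrow}=0$ for $i\in S\setminus A$. Let $\mathrm{sep}_S(A,A')$ be the resulting least cost minus $|S\setminus A|+|S\setminus A'|$.

**Theorem 1.** *For every change pattern and all parameter values,*
$$\operatorname{rank}\Delta_\Sigma[A,A']\le \mathrm{sep}(A,A'),\qquad \operatorname{rank}\Delta_\Omega^S[A,A']\le \mathrm{sep}_S(A,A').$$
*Both bounds are generically equalities if*

*(a) $A\subseteq A'$ or $A'\subseteq A$, or*

*(b) $V_0=\varnothing$.*

*The second is also generically an equality if*

*(c) $S=[p]$.*

*In particular, generically $\operatorname{rank}\Delta_\Omega^S=\mathrm{sep}(S,S)$ for every $S$.*

Case (a) includes the tests for zero rows and zero diagonal entries used in [5]. Case (b) includes the setting of trek separation: if also $E_1=E_2=\varnothing$, then $\Delta_\Sigma$ has the form of a single covariance with diagonal matrix $D^{(1)}-D^{(2)}$. The theorem also holds with all shared variances fixed to $1$, because a common rescaling of the variables preserves ranks.

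The proof uses an auxiliary *untied model*, in which the two arcs of each edge receive independent weights. Its covariances have the form $(I-B)^{-1}D(I-B')^{-\top}$.

*Proof sketch of Theorem 1.* The following claims are proved in Appendix A.

**Claim (i):** Up to explicit constants, both ranks are ranks of restrictions of one symmetric bilinear form. Separators correspond to zero submatrices of these restrictions.

**Claim (ii):** Each restriction can be trimmed to the part occupied by its left and right kernels. Equality holds if the trimmed matrix is zero.

**Claim (iii):** A trimmed matrix is zero if no parameter occurs in two blocks. Hence the untied model always attains $\mathrm{sep}_S(A,A')$ generically.

**Claim (iv):** In cases (a) and (b), trimming removes all variances. The remaining matrix splits into two parts covered by Claim (iii).

**Claim (v):** In case (c), tying the weights causes no cancellation in any minor. ∎

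Without hidden variables, the rank also has a simple packing description. The *ports* of a vertex $t$ are one port of type $0$ located at $t$ and, for each weight parameter of an edge $j\to t$, one port of that parameter's type located at $j$.

**Corollary 1.** *Let each vertex $t$ claim rows of $A$ and columns of $A'$ at the locations of its ports, in one of three ways:*

- *It claims nothing.*
- *It claims one row and one column. The two port types may not be $1$ and $2$, and may not both be $0$ if $t\in V_0$.*
- *It claims two rows through ports of different types, and two columns through ports of different types.*

*A port may serve for both a row and a column, but no row or column may be claimed twice. The generic rank of $\Delta_\Omega[A,A']$ is the largest number of rows that can be claimed.*

**Computational Complexity.** Hirai and Iwamasa [6, Theorem 1.1] compute the rank of a $\mu\times\nu$ array of $2\times2$ blocks, each a constant matrix times its own indeterminate, in time $O((\mu\nu)^2\min(\mu,\nu))$. The untied matrix of Claim (iii) takes this form after we subdivide each arc, scale the block rows as in that claim, and pad small blocks with zeros. A subdivision replaces an arc by one of the same type followed by one of type $0$. By a Schur complement, it raises the rank by exactly two. Thus $\mathrm{sep}$ and $\mathrm{sep}_S$ are computable in deterministic polynomial time.

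### 3.1 Finite-Sample Guarantees

The rank can be estimated by a standard argument. Let $\lambda_1,\dots,\lambda_{|S|}$ be the eigenvalues of $\Sigma^{(1)}[S,S]^{-1}\Sigma^{(2)}[S,S]$, and let $\widehat\lambda_k$ be their sample versions. The rank of $\Delta_\Omega^S$ is the number of $\lambda_k\ne1$.

**Proposition 2.** *Let the noise be centered Gaussian, let $0<\epsilon\le1$, and suppose $|\log\lambda_k|>2\epsilon$ whenever $\lambda_k\neq1$. With $O(\epsilon^{-2}(|S|+\log(1/\delta)))$ samples from each SEM, the number of $k$ with $|\log\widehat\lambda_k|>\epsilon$ equals $\operatorname{rank}\Delta_\Omega^S$ with probability at least $1-\delta$.*

### 3.2 Fundamental Limits

We now show that the hypotheses of Theorem 1 cannot simply be dropped. Let $\nu(H)$ and $\nu^*(H)$ be the matching number and the fractional matching number of a simple graph $H$.

**Theorem 2.** *For every 3-colorable graph $H$, there is a change pattern on $3|V(H)|+|E(H)|$ vertices, with a common topological order and $D^{(1)}=D^{(2)}$, and there are sets $A,A'\subseteq S$, such that generically*
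$$\operatorname{rank}\Delta_\Omega^S[A,A']=2\nu(H),\qquad \mathrm{sep}_S(A,A')=2\nu^*(H).$$

For $m$ disjoint triangles, these numbers are $2m$ and $3m$. Colorability is no real restriction: subdividing every edge twice makes a graph 3-colorable and raises $\nu$ by the number of edges. So Problem 1 contains maximum matching in arbitrary graphs.

More labels would not close the gap. By Claim (iii), no upper bound that remains valid in the untied model can be smaller than $\mathrm{sep}_S$. This includes every bound obtained by factoring treks through a bottleneck.

## 4 Examples

**Deletion and reweighting.** Let a hidden root $h$ have $m\ge3$ observed children, with no other edges and with all variances shared.

If all edges are deleted, the rank is one. A separator of cost one has $\mathrm{In}_{h^\uparrow}=\ell_1$, label $0$ elsewhere on $h^\uparrow$ and $h^\downarrow$, and label $\ell_0$ on all observed nodes. With only the labels $0,\ell_0,\mathbb R^2$, the least cost would be two.

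If all edges are reweighted instead, the rank is two. In both cases, every entry of every observed marginal precision difference is generically non-zero. So the rank distinguishes two changes that have identical zero patterns.

**A parity constraint.** Take $H$ to be a triangle in Theorem 2. Three observed variables are pairwise confounded, and variable $k\in\{0,1,2\}$ has observed parents $a_k,b_k$. Variable $0$ keeps both parents, variable $1$ switches from $a_1$ to $b_1$, and variable $2$ switches from $b_2$ to $a_2$. Writing $\delta_{kl}=(\Delta_\Omega^S)_{a_k b_l}$, we have $\delta_{kk}=0$ and
$$\delta_{01}\delta_{12}\delta_{20}+\delta_{02}\delta_{21}\delta_{10}=0$$
for all parameter values. No separator explains this vanishing minor.

## 5 Conclusion

For arbitrary structural changes, the generic rank of every marginal precision difference is a five-valued separation number. The same holds for all nested blocks, and for all blocks if nothing is hidden or no variance is shared. For the remaining blocks we have proved an upper bound but no exact formula. By Theorem 2, such a formula would have to compute maximum matchings in general graphs.

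## Appendix A: Detailed Proofs

### Proof of Proposition 1

Simultaneous diagonalization shows that $P^{-1}-Q^{-1}$ and $Q-P$ have the same inertia. Since marginal covariances are principal submatrices, marginalization increases neither $n_+$ nor $n_-$.

When $D^{(1)}=D^{(2)}=D$, we have $\Delta_\Omega=\sum_i(r_ir_i^\top-r_i'r_i'^\top)/D_{ii}$, where $r_i,r_i'$ are the $i$-th rows of $I-B^{(1)}$ and $I-B^{(2)}$, written as columns. With $k$ changed edges, at most $k$ terms are non-zero. Hence $n_\pm\le k$.

Conversely, let $m=\max(n_+,n_-)$. Take the entrywise minimum of $P$ and $Q$ in a basis that diagonalizes both. This gives $\Psi\succ0$ and vectors, possibly zero, with
$$P=\Psi+\sum_{k\le m}u_ku_k^\top,\qquad Q=\Psi+\sum_{k\le m}v_kv_k^\top.$$
Introduce hidden variables $g_k,h_k$ with noise variances $1,\eta$. Give $g_k\to h_k$ weight $0$ in SEM 1 and weight $1$ in SEM 2. In both SEMs, set
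$$X_S=\sum_k\big(u_kg_k+(v_k-u_k)h_k\big)+\xi,\qquad \operatorname{Cov}\xi=\Psi-\eta\sum_k(v_k-u_k)(v_k-u_k)^\top.$$
For small $\eta$ this covariance is positive definite, so $\xi$ can be generated by further hidden roots and independent noise. The two marginal covariances are $P$ and $Q$. ∎

### Proof of Theorem 1

Index the following matrix by the up nodes, followed by the down nodes:
$$K^{(\kappa)}=\begin{pmatrix}-D^{(\kappa)}&I-B^{(\kappa)}\\(I-B^{(\kappa)})^\top&0\end{pmatrix}.$$
It is invertible, and the down–down block of its inverse is $\Sigma^{(\kappa)}$. In the untied model, the lower left block uses $B'$.

Let $\bar u$ be the node obtained from $u$ by exchanging $\uparrow$ and $\downarrow$. On $\mathbb R^2$, put $\langle a,b\rangle=a^1b^1-a^2b^2$, where superscripts denote coordinates. For this form, $\ell_0^\perp=\ell_0$ and $\ell_1^\perp=\ell_2$. For vectors $x,y$ with one pair at each node, define the symmetric form
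$$\begin{aligned}\mathcal K(x,y)&=(x^1)^\top K^{(1)}y^1-(x^2)^\top K^{(2)}y^2\\&=\sum_u\langle x_u,y_{\bar u}\rangle-\sum_{e:u\to v}\theta_e\langle P_{\tau(e)}x_u,y_{\bar v}\rangle.\end{aligned}\tag{1}$$

A *box* is a space $R=\bigoplus_uR_u$, where the $R_u$ are arbitrary subspaces of $\mathbb R^2$. Write $\mathcal K[R,C]$ for the restriction to two boxes. Its *blocks* are its restrictions to the products $R_u\times C_w$.

**Proof of Claim (i).** For the covariance, put $R_{i^\downarrow}=\ell_0$ for $i\in A$ and $C_{i^\downarrow}=\ell_0$ for $i\in A'$. Let all other components be $\mathbb R^2$.

A vector $x$ satisfies $\mathcal K(x,C)=0$ exactly when $K^{(1)}x^1=K^{(2)}x^2=w$ for some $w$ supported on the down nodes of $A'$. The down part of $x^\kappa$ is then $\Sigma^{(\kappa)}w$, so $x\in R$ exactly when $\Delta_\Sigma[A,A']w=0$. Comparing kernels gives
$$\operatorname{rank}\mathcal K[R,C]=4p-|A|-|A'|+\operatorname{rank}\Delta_\Sigma[A,A'].\tag{2}$$

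For the precision, put in addition $R_{i^\downarrow}=0$ for $i\in S\setminus A$ and $C_{i^\downarrow}=0$ for $i\in S\setminus A'$. Eliminating the up nodes of $K^{(\kappa)}$ by a Schur complement leaves $(\Sigma^{(\kappa)})^{-1}$. Eliminating the hidden down nodes then leaves $\Sigma^{(\kappa)}[S,S]^{-1}$. Both boxes have component $\mathbb R^2$ at every eliminated node. Hence
$$\operatorname{rank}\mathcal K[R,C]=4p-2|S|+\operatorname{rank}\Delta_\Omega^S[A,A'].\tag{3}$$
This also holds generically in the untied model.

Now let $R'\subseteq R$ and $C'\subseteq C$ be boxes, and set
$$\mathrm{Out}_u=R'_u,\qquad \mathrm{In}_u=(C'_{\bar u})^\perp.$$
The two inclusions of boxes are the boundary conditions of Definition 1. By (1), $\mathcal K[R',C']$ vanishes identically exactly when these subspaces satisfy the separator conditions. In that case,
$$\operatorname{rank}\mathcal K[R,C]\le \dim(R/R')+\dim(C/C')=\dim R+\dim C-4p+\text{cost}.\tag{4}$$
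Combining (4) with (2) or (3) gives the two upper bounds.

Arbitrary subspaces give no lower cost than the five labels. To see this, let $\phi$ send every line other than $\ell_1,\ell_2$ to $\ell_0$, and fix all other subspaces. It preserves dimensions and inclusions, and it commutes with $P_0,P_1,P_2$. So it preserves the separator conditions, the boundary conditions and the cost.

It therefore suffices to find boxes for which (4) is generically an equality.

**Proof of Claim (ii).** We work over $\mathbb F=\mathbb R(\theta)$, where rank means generic rank. The following use of kernels follows ideas of Flanders [3], Lovász [8] and Geelen [4].

The *hull* of a subspace over $\mathbb F$ is the smallest real box whose scalar extension contains it. Call a matrix on two boxes *trimmed* if these boxes are the hulls of its left and right kernels.

Let $R'$ be the hull of the left kernel of $\mathcal K[R,C]$. Then let $C'$ be the hull of the right kernel of $\mathcal K[R',C]$. The first restriction preserves the left kernel. The second preserves the right kernel and can only enlarge the left kernel. Hence $\mathcal K[R',C']$ is trimmed, and
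$$\operatorname{rank}\mathcal K[R,C]=\operatorname{rank}\mathcal K[R',C']+\dim(R/R')+\dim(C/C').$$
If the trimmed matrix is zero, then (4) is an equality.

**Proof of Claim (iii).** This is a version of the theorem of Iwata and Murota [7], which we prove directly. If $x^\top M=0$ and $My=0$, differentiate the first identity with respect to a parameter $z$ and multiply by $y$. This gives
$$x^\top(\partial_zM)\,y=0.\tag{5}$$
We record a consequence.

> $(*)$ If $M$ is trimmed, and $\partial_zM$ is a real matrix of rank at most one supported on a single block, then $\partial_zM=0$.

Otherwise, (5) reads $f(x_u)g(y_w)=0$ for non-zero real linear forms $f,g$. Since $M$ is trimmed, some left kernel vector has $f(x_u)\ne0$, and some right kernel vector has $g(y_w)\ne0$. This is a contradiction.

Now let $M$ be a trimmed restriction of (1), or of its untied version, in which no parameter occurs in two blocks. Multiply each block row $u$ by a new indeterminate $t_u$. The matrix stays trimmed. The multipliers $t_u$ and $-t_u\theta_e$ of its terms are algebraically independent, so we may use them as parameters.

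By $(*)$, each surviving term has a coefficient of rank two. It therefore equals $z_{uw}\langle x_u,y_w\rangle$, with both spaces equal to $\mathbb R^2$. Suppose that such a term exists.

The left kernel is then defined by vector equations $\sum_{u'}z_{u'w'}x_{u'}=0$. These equations are preserved when one $2\times2$ matrix is applied to all two-dimensional components of $x$. The projection of the left kernel at $u$ is non-zero, so it must be all of $\mathbb F^2$. Equation (5) for $z_{uw}$ now forces $y_w=0$ on the whole right kernel. This contradicts the assumption that $M$ is trimmed. Hence $M=0$.

In the untied model, no parameter occurs in two blocks. Claims (i) and (ii) then show that its generic rank is $\mathrm{sep}_S(A,A')$ for all $A,A'\subseteq S$.

**Proof of Claim (iv).** A variance of vertex $i$ occurs only in the block $(i^\uparrow,i^\uparrow)$. If it has type $1$ or $2$, its coefficient has rank at most one. By $(*)$, it does not occur in $\mathcal K[R',C']$. In case (b), this removes all variances.

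In case (a), one of $R,C$ contains the other. Since $\mathcal K$ is symmetric and (4) is symmetric in the two boxes, we may assume $R\subseteq C$. Every left kernel vector $x$ of $\mathcal K[R,C]$ is then also a right kernel vector. For $i\in V_0$, apply (5) to the variance of $i$ with $y=x$:
$$(x^1_{i^\uparrow}-x^2_{i^\uparrow})(x^1_{i^\uparrow}+x^2_{i^\uparrow})=0.$$
The projection of the left kernel at $i^\uparrow$ is thus a subspace contained in the union of two lines, so it lies in one of them. Both lines are defined over $\mathbb R$. Hence $\dim R'_{i^\uparrow}\le1$. The coefficient of this variance in $\mathcal K[R',C']$ now has rank at most one, and $(*)$ removes it.

With no variances left, $\mathcal K[R',C']$ is a direct sum. One summand has up rows and down columns, and the other has down rows and up columns. The kernels split accordingly, so both summands are trimmed. Each edge weight occurs in at most one block of each summand. By Claim (iii), both summands are zero. This proves cases (a) and (b).

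**Proof of Claim (v).** We show that equal monomials in a minor have equal coefficients, in the spirit of the cancellation-free expansions of [2].

For a port $e$, let $c_e$ be $(1,1)$, $(1,0)$ or $(0,1)$ according as its type is $0$, $1$ or $2$. Put $z_e=1$ on a vertex's own port, and let $z_e$ be minus the edge weight on the other ports. Define $z'_e$ in the same way from the weights of the down arcs. Let $Z$ have one row per port, with the single entry $z_e$ in the column where $e$ is located, and define $Z'$ likewise.

Since each precision matrix is $(I-B')^\top D^{-1}(I-B)$, we have $\Delta_\Omega=Z'^\top GZ$. Here $G$ is symmetric and block diagonal, and for ports $e,f$ of the same vertex $t$,
$$G_{ef}=\frac{c_e^1c_f^1}{D^{(1)}_{tt}}-\frac{c_e^2c_f^2}{D^{(2)}_{tt}}.$$

The matrix $\Delta_\Omega$ is unchanged if, at vertex $t$, we multiply the $z_e$ by $s_t$, the $z'_e$ by $s'_t$, and the variances by $s_ts'_t$. We may therefore treat all $z_e,z'_e$ as indeterminates, with $z'=z$ in the true model.

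It suffices to compare square minors, so let $|A|=|A'|$. The Cauchy–Binet formula gives
$$\det\Delta_\Omega[A,A']=\sum_{F,F'}\Big(\prod_{e\in F}z'_e\prod_{f\in F'}z_f\Big)\det G[F,F'].\tag{6}$$
Here $F$ consists of one port located at each element of $A$, listed in the order of $A$, and similarly for $F'$ and $A'$. Call $(F,F')$ *live* if $\det G[F,F']\ne0$ as a function of the variances. The untied minor is non-zero exactly when a live pair exists. We show that all live pairs with the same multiset union $F+F'$ have the same determinant.

In a live pair, each vertex $t$ contributes equally many ports to $F$ and $F'$. It contributes at most two to each, because its block of $G$ has rank at most two. If it contributes $e,e'$ to $F$ and $f,f'$ to $F'$, its factor in the determinant is
$$-\frac{\det(c_e,c_{e'})\det(c_f,c_{f'})}{D^{(1)}_{tt}D^{(2)}_{tt}}.\tag{7}$$
So $e,e'$ have different types, and so do $f,f'$. There are only three types, so some type occurs exactly twice among these four ports. Couple the two ports of the smallest such type, and couple the other two. If $t$ contributes one port to each of $F$ and $F'$, couple those.

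The couples depend only on $F+F'$. In every live pair with this union, each couple has one member in $F$ and one in $F'$.

Regard each couple as an edge joining the locations of its ports. A live pair orients these edges from $F$ to $F'$, and so defines a bijection $\pi:A\to A'$. The determinant $\det G[F,F']$ is $\operatorname{sgn}\pi$ times a product of vertex factors. Each factor is either $G_{ef}$, or (7) with couples $\{e,f\}$ and $\{e',f'\}$ and with $c_e=c_f$. Both kinds of factor are unchanged when the two members of a couple are exchanged.

The edges form disjoint cycles, together with paths that must be oriented from $A\setminus A'$ to $A'\setminus A$. So two live pairs with the same union differ only by reversing cycles. Reversing a cycle preserves $\operatorname{sgn}\pi$.

Hence setting $z'=z$ in (6) causes no cancellation. The true and untied models have the same non-zero minors, and Claim (iii) proves case (c). ∎

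### Proof of Corollary 1

By the proof of Claim (v), a minor is generically non-zero exactly when it has a live pair. The entry $G_{ef}$ vanishes identically exactly when the types are $1$ and $2$, or when both are $0$ and $t\in V_0$. Together with (7), this shows that the live pairs are exactly the permitted claims. ∎

### Proof of Proposition 2

The singular values of an $n\times s$ standard Gaussian matrix lie within $\sqrt n\pm(\sqrt s+t)$ with probability at least $1-2e^{-t^2/2}$ [13, Corollary 5.35]. At the stated sample size, with probability at least $1-\delta$, both sample covariances on $S$ therefore satisfy $e^{-\epsilon/2}\Sigma\preceq\widehat\Sigma\preceq e^{\epsilon/2}\Sigma$. The Courant–Fischer formula gives $|\log\widehat\lambda_k-\log\lambda_k|\le\epsilon$ for the ordered eigenvalues, and the claim follows. ∎

### Proof of Theorem 2

Fix a proper coloring $\chi:V(H)\to\{0,1,2\}$. For each $u\in V(H)$, take observed vertices $u,a_u,b_u$. For each edge $e$ of $H$, take a hidden root $h_e$ with type-$0$ edges to the two ends of $e$. Add the edges $a_u\to u$ and $b_u\to u$, with types $(0,0)$, $(1,2)$ or $(2,1)$ according as $\chi(u)$ is $0$, $1$ or $2$. Share all variances. Listing the roots first gives a common topological order. Let $S$ be the set of observed vertices, $A=\{a_u\}$ and $A'=\{b_u\}$.

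Absorb the hidden roots into the noise of the vertices $u$, and let $\Gamma$ be the covariance of this noise. It is the same in both SEMs. For $u\ne v$,
$$\Gamma_{uv}=\begin{cases}B_{u,h_e}D_{h_e,h_e}B_{v,h_e}&\text{if } e=uv\in E(H),\\0&\text{otherwise.}\end{cases}$$
The $(a_u,b_v)$ entry of $\Sigma^{(\kappa)}[S,S]^{-1}$ is $B^{(\kappa)}_{u,a_u}(\Gamma^{-1})_{uv}B^{(\kappa)}_{v,b_v}$.

Let $\alpha_u,\beta_u$ be the weights of $a_u\to u$ and $b_u\to u$. Let $(r_u,s_u)$ be $(1,1)$, $(1,0)$ or $(0,1)$ according as $\chi(u)$ is $0$, $1$ or $2$. Then
$$(\Delta_\Omega^S)_{a_u,b_v}=\alpha_u\beta_v(\Gamma^{-1})_{uv}(r_us_v-s_ur_v).$$

Put $\rho_u=s_u/(r_u+s_u)$ and $\Lambda=\operatorname{diag}(\rho_u)$. The three colors give the distinct values $\tfrac12,0,1$, and
$$r_us_v-s_ur_v=(r_u+s_u)(r_v+s_v)(\rho_v-\rho_u).$$
Up to generically invertible row and column scalings, our block is therefore
$$\Gamma^{-1}\Lambda-\Lambda\Gamma^{-1}=-\Gamma^{-1}(\Gamma\Lambda-\Lambda\Gamma)\Gamma^{-1}.$$

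The middle factor has entries $\Gamma_{uv}(\rho_v-\rho_u)$. It is skew-symmetric, it is supported exactly on the edges of $H$, and its entries on distinct edges are algebraically independent. It is thus the Tutte matrix of $H$, whose rank is $2\nu(H)$ [12, 8].

The same computation applies to the untied model, with $\Gamma_{uv}=B_{u,h_e}D_{h_e,h_e}B'_{v,h_e}$. Now all non-zero entries of the middle factor are algebraically independent. Its rank is the matching number of the bipartite double cover of $H$, which is $2\nu^*(H)$. By Claim (iii), this equals $\mathrm{sep}_S(A,A')$. ∎
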